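# Limits of the f-Approximation for Set Cover with Width-Two Horn Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streit and Garg give an $f$-approximation for weighted set cover under width-two Horn constraints, where $f$ is the maximum element frequency. Without constraints, the greedy algorithm beats this ratio once $f$ is superlogarithmic. We show that with constraints the ratio remains essentially optimal for far larger $f$. Let $N$ be the instance size. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm achieves ratio $(1-(\log N)^{-c})f$ for any frequency bound $2\le f\le 2^{(\log N)^c}$, where $c>0$ is an absolute constant. Under the Exponential Time Hypothesis, for each fixed $\varepsilon>0$, ratio $f^{1-\varepsilon}$ is unattainable for $f$ up to $N^{c_\varepsilon/\log\log N}$. The second range is nearly best possible: for every fixed $\delta\in(0,1]$ we give a polynomial-time $O(f^{1-\kappa})$-approximation for $f\ge N^\delta$, with $\kappa=\kappa(\delta)>0$.

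## 1 Introduction

In *weighted set cover* we are given weighted subsets of a universe of $n$ elements, and we seek a cheapest subfamily covering the universe. The *frequency* $f$ is the largest number of sets that contain one element. The problem has an $f$-approximation [2] and a $(1+\ln n)$-approximation [8]. A *width-two definite Horn constraint*, or *implication*, says that choosing one set forces the choice of another. Streit and Garg [20] use lattice-linear predicates and parametric min-cuts to keep the ratio $f$ in the presence of implications. They also prove that width-three constraints make every constant ratio NP-hard.

This paper asks whether their ratio can be improved. For constant $f$ it cannot, by known results on the unconstrained problem. Those results say nothing about tightness once $f$ exceeds $1+\ln n$, because the greedy algorithm then does better on unconstrained instances. An $O(\sqrt f\log n)$-approximation under implications would be consistent with all of them.

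We show, under standard assumptions, that even the leading constant in the ratio $f$ is optimal far beyond logarithmic frequency. The exponent of $f$ remains optimal until $f$ is almost polynomial. At polynomial frequency we give an algorithm with a smaller exponent.

The obstacle to such a lower bound is efficiency. In the usual reduction from Label Cover, the frequency is the number of satisfying answers to a constraint, and the proven gap is a small power of that number. Parallel repetition enlarges both quantities without improving this power.

We instead construct a finite metric space that is divided into classes of at most $f$ points. A solution picks a point from every class and pays for a neighbourhood of its picks. A satisfiable formula gives picks whose neighbourhood has density close to $1/f$. For an unsatisfiable formula, concentration of measure makes every such neighbourhood fill almost the whole space.

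**Contributions.** Let $N$ be the instance size. The frequency bound $f=f(N)\ge2$ may be any integer function in the stated range that is computable in time polynomial in $N$.

- We reduce 3-SAT on a formula $\varphi$ to instances of frequency at most $f$ with gap $f^{1-\varepsilon}$, in time $|\varphi|^{\mathrm{poly}(1/\varepsilon)\log f}$. The instances have unit weights, sets of size at most one, and a single layer of implications (Sections 3 and 4).
- Unless NP has quasi-polynomial-time algorithms, this excludes ratio $(1-(\log N)^{-c})f$ for $f\le2^{(\log N)^c}$, with $c$ an absolute constant. Under the same assumption it excludes ratio $f^{1-\varepsilon}$ for $f\le 2^{(\log N)^{1-\eta}}$, for all fixed $\varepsilon,\eta>0$. Under the Exponential Time Hypothesis (ETH), the latter range extends to $N^{c_\varepsilon/\log\log N}$ (Section 4.2).
- For fixed $\delta\in(0,1]$ and $f\ge n^\delta$, we give a deterministic polynomial-time $O(f^{1-\kappa})$-approximation with $\kappa=2^{-2/\delta-4}$. It allows arbitrary nonnegative weights and arbitrary implications (Section 5).

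We have not optimized $c$. The optimal exponent for frequencies between $N^{\Theta(1/\log\log N)}$ and $N^{\Omega(1)}$ remains open.

**Related work.** For unconstrained set cover with constant $f\ge3$, Dinur, Guruswami, Khot and Regev [9] prove NP-hardness of ratio $f-1-\varepsilon$. They also obtain quasi-NP-hardness of about $f/2$ for $f$ up to a small power of $\log N$. Khot and Regev [14] obtain $f-\varepsilon$ for constant $f$ from the Unique Games Conjecture. NP-hardness of $f-\varepsilon$ is proved by Karthik and Minzer [13] for constant $f\ge4$, and in a preprint of OpenAI [18] for $f=2$. The ratio $f$ under implications also follows from covering with submodular costs [15].

Set cover with implications is essentially weighted Red-Blue Set Cover [5], whose approximability has mainly been measured against the instance size. Dinur and Safra [10] prove hardness $2^{\log^{1-o(1)}N}$. Chlamtáč, Makarychev and Vakilian [7] give an $\tilde O(m^{1/3})$-approximation for $m$ sets, which beats $f$ only above roughly $m^{1/3}$. They also derive hardness of about $m^{1/4}$ from the average-case Dense-versus-Random conjecture. We know of no earlier $f^{1-\varepsilon}$ lower bound for superpolylogarithmic $f$ under a worst-case assumption, and no earlier polynomial saving over $f$ for every $f=n^\delta$.

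Our reduction owes a specific debt to [18]. That paper introduces the seeds of Section 3, the resampling of one position, and the decoding of labels from derivatives of a distance function. Its construction has gap two and is doubly exponential in the number of positions. We add two ingredients. The first is a decoding argument for nearly orthogonal vectors, which makes the exponent of the reduction polynomial in $1/\varepsilon$. Shortened and geometric encodings appear in other reductions [3, 11]. The second is an entropy argument, conditional on the seeds, that handles sets of density $1/f$. It adapts Herbst's classical method [4]. The algorithm of Section 5 is inspired by the neighbourhood-growing arguments of [6, 7].

## 2 Preliminaries

An instance consists of a universe $\mathcal U$, an indexed family $\mathcal S$ of subsets covering $\mathcal U$, rational weights $w\ge0$ on $\mathcal S$, and implications $I\subseteq\mathcal S\times\mathcal S$. Sets may be repeated or empty, as isolated vertices are in vertex cover. A family $\mathcal C\subseteq\mathcal S$ is a *closure* if $Y\in\mathcal C$ and $(Y,Y')\in I$ imply $Y'\in\mathcal C$. We write $\mathrm{OPT}$ for the least weight of a closure covering $\mathcal U$.

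Put $n=|\mathcal U|$ and $N=|\mathcal U|+|\mathcal S|+|I|$. The function $\log$ has base two, and $\mathsf{QP}$ is deterministic quasi-polynomial time. Random choices are uniform unless stated otherwise.

A *Label Cover* instance is a bipartite multigraph with a nonempty edge set $E$, an alphabet $\Sigma$, and a map $\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies an edge if the edge's map sends the left label to the right label. The *value* is the largest fraction of edges satisfied by a labeling.

**Theorem 1 ([1, 19]).** *Given $\gamma\in(0,1/2]$ and a 3-CNF formula $\varphi$ of length $|\varphi|\ge2$, one can construct in time $|\varphi|^{O(\log(1/\gamma))}$ a Label Cover instance with $|\Sigma|\le\gamma^{-O(1)}$. Its value is $1$ if $\varphi$ is satisfiable, and at most $\gamma$ otherwise.*

For a positive random variable $p$, let $\operatorname{Ent}p=\mathbb E[p\ln(p/\mathbb Ep)]$. The inequality $\ln x\le x-1$ gives $\operatorname{Ent}p\le\operatorname{Var}p/\mathbb Ep$. We use two standard facts.

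- *Subadditivity of entropy* [4, Chapter 4]. On a finite product space, $\operatorname{Ent}p\le\sum_i\mathbb E\operatorname{Ent}_ip$, where $\operatorname{Ent}_i$ is taken over coordinate $i$ alone.
- *Berry–Esseen* [17, Chapter 5]. Consider a sum of $k$ i.i.d. centred variables in $[-1,1]$, each of variance $v>0$. Its distribution function is everywhere within $1/\sqrt{vk}$ of that of a centred Gaussian of variance $vk$.

We also need the Gaussian covariance identity (see [16]), transferred to the cube.

**Lemma 1.** *Give $(-1,1)^d$ the uniform measure. To each Lipschitz function $G$ on it one can assign a vector field $W[G]$, linear in $G$, such that:*

(i) $\operatorname{Var}G=\mathbb E\langle W[G],\nabla G\rangle$,

(ii) $\mathbb E|W[G]|^2\le\operatorname{Var}G$,

(iii) *for any set $J$ of coordinates, if $|\nabla_JG|\le1$ almost everywhere, then $|W[G]_J|\le1$.*

*Proof.* Let $g,g'$ be independent standard Gaussian vectors. Let $\psi(x)=2\Pr[g_1\le x]-1$, applied coordinatewise. Then $\psi(g)$ is uniform on the cube and $0<\psi'\le1$. Put $H=G\circ\psi$ and
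$$V(g)=\int_0^1\mathbb E_{g'}\,\nabla H\big(\rho g+\sqrt{1-\rho^2}\,g'\big)\,d\rho .$$
Let $H=\sum_kH_k$ be the decomposition by Hermite degree. The entries of $\nabla H_k$ have Hermite degree $k-1$, and $\mathbb E|\nabla H_k|^2=k\,\mathbb EH_k^2$. The inner expectation multiplies degree $k-1$ by $\rho^{k-1}$, so $V=\sum_{k\ge1}\nabla H_k/k$. Hence
$$\mathbb E\langle V,\nabla H\rangle=\operatorname{Var}H,\qquad \mathbb E|V|^2=\sum_{k\ge1}\mathbb EH_k^2/k\le\operatorname{Var}H .$$
Define $W[G]_i(\psi(g))=\psi'(g_i)V_i(g)$. The chain rule gives (i), and $\psi'\le1$ gives (ii). For (iii), $V_J$ is an average of values of $\nabla_JH$, and these have length at most one. □

## 3 A Variance Bound via Nearly Orthogonal Answers

Fix a Label Cover instance and a number $s\in(0,1]$ with $1/s$ an integer. Set
$$\tau=s/9,\qquad T=1+16/\tau^4,\qquad\gamma=\tau^6/5 .$$

As in [18], a *seed* $e$ assigns an edge $e_{ij}\in E$ to each unordered pair of *positions* $i,j\in\{1,\dots,T\}$. The smaller position receives the left endpoint of $e_{ij}$, and the larger receives the right endpoint. The *question* $q_j(e)$ is the ordered tuple of the $T-1$ endpoints received by $j$. Let $h(e,e')$ count the positions $j$ with $q_j(e)\ne q_j(e')$.

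An *answer* is a tuple in $\Sigma^{T-1}$, with one label for each entry of a question. A tuple of answers $\sigma=(\sigma_1,\dots,\sigma_T)$ is *consistent* with $e$ if every edge $e_{ij}$ is satisfied by the two labels assigned to it in $\sigma_i$ and $\sigma_j$. Consistent tuples always exist, because different pairs use different entries.

Let $D$ be the least perfect square with $2|\Sigma|^T\exp(-D\tau^4/8)<1$. To each answer $a$ assign a unit vector $y_a\in\{\pm D^{-1/2}\}^D$ so that
$$|\langle y_a,y_{a'}\rangle|\le\tau^2/2\qquad(a\ne a').$$
By Hoeffding's inequality and a union bound, these vectors can be found one at a time by exhaustive search.

For $v\in\mathbb R^D$ with $|v|\le1$, define $\operatorname{List}(v)=\{a:|\langle v,y_a\rangle|\ge\tau\}$. If the list has $k$ members, summing their vectors with suitable signs gives $(k\tau)^2\le k+k^2\tau^2/2$. Therefore
$$|\operatorname{List}(v)|\le2/\tau^2. \tag{1}$$

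Let $\Gamma$ be the set of midpoints of $2TD$ equal subintervals of $[-1,1]$. A *probe* is a tuple $u=(u_1,\dots,u_T)\in(\Gamma^D)^T$. Each seed defines a seminorm on $(\mathbb R^D)^T$,
$$\|v\|_e=\max_{\sigma\text{ consistent with }e}\ \sum_{j=1}^T|\langle v_j,y_{\sigma_j}\rangle| ,$$
which satisfies $\|v\|_e\le\sum_j|v_j|$.

**Definition 1 (Tame function).** *A real function $F$ of a seed and a probe is* tame *if, for all $e,e',u,u'$,*
$$|F(e,u)-F(e,u')|\le\|u-u'\|_e,\qquad |F(e,u)-F(e',u)|\le2h(e,e').$$

**Lemma 2.** *If the Label Cover instance has value at most $\gamma$, then every tame $F$ satisfies $\mathbb E_e\operatorname{Var}_uF(e,u)\le sT$.*

*Proof.* Extend $F$ to $v\in(-1,1)^{TD}$ by
$$G_e(v)=\min_u\big(F(e,u)+\|v-u\|_e\big).$$
This function is 1-Lipschitz for $\|\cdot\|_e$ and agrees with $F(e,\cdot)$ on probes. Rounding a uniform $v$ to the grid gives a uniform probe, and moves $v$ by at most $T\sqrt D/(2TD)\le1$ in the seminorm. Consequently
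$$\operatorname{Var}_uF(e,u)\le2\operatorname{Var}G_e+2, \tag{2}$$
and $|G_e-G_{e'}|\le4$ everywhere when $h(e,e')\le1$.

Write $W(e,v)=W[G_e](v)$, with blocks $W_1,\dots,W_T\in\mathbb R^D$. Each block of $\nabla G_e$ has length at most one, so $|W_j|\le1$ by Lemma 1(iii). Applying Lemma 1(ii) to $G_e-G_{e'}$ gives
$$\mathbb E_v\sum_i|W_i(e,v)-W_i(e',v)|^2\le16\qquad\text{if }h(e,e')\le1. \tag{3}$$
The derivative of $G_e$ in direction $W$ is at most $\|W\|_e$. Thus Lemma 1(i) gives $\operatorname{Var}G_e\le\mathbb E_v\|W(e,v)\|_e$. We claim that
$$\mathbb E_{e,v}\|W(e,v)\|_e\le4\tau T. \tag{4}$$
With (2), this proves the lemma, since $8\tau T+2\le9\tau T=sT$.

Suppose (4) fails. Let $\sigma=\sigma(e,v)$ be the first consistent tuple attaining $\|W(e,v)\|_e$. Call position $j$ *heavy* if $|\langle W_j,y_{\sigma_j}\rangle|\ge2\tau$. Every position contributes at most one to the seminorm, so the expected number of heavy positions is at least $2\tau T$. Choose a random ordered pair $(i,j)$ of distinct positions. By convexity, both are heavy with probability at least
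$$2\tau T(2\tau T-1)/T^2\ge3\tau^2 .$$

Form a random seed $e^{(j)}$ from $e$ as follows. For each $k\ne j$, independently replace $e_{jk}$ by a random edge that gives position $k$ the same endpoint as before. Only $q_j$ can change, so $h(e,e^{(j)})\le1$. Form $e^{(i)}$ in the same way, independently given $e$. By (3) and Markov's inequality,
$$\Pr\big[|W_i(e,v)-W_i(e^{(j)},v)|>\tau\big]\le\frac{16}{(T-1)\tau^2}=\tau^2 .$$
The same holds with $i$ and $j$ exchanged. So with probability at least $\tau^2$,
$$\sigma_i\in\operatorname{List}\big(W_i(e^{(j)},v)\big)\quad\text{and}\quad\sigma_j\in\operatorname{List}\big(W_j(e^{(i)},v)\big). \tag{5}$$
Fix a pair for which (5) has probability at least $\tau^2$. By symmetry we may take $i<j$.

We now label the Label Cover instance. Sample $v$ and all edges of the seed except $e_{ij}$, once for all vertices. Given these data, the distribution of $e^{(j)}$ depends on $e_{ij}$ only through its left endpoint. Each non-isolated left vertex samples $e^{(j)}$ as though it were that endpoint. It then picks a random answer from $\operatorname{List}(W_i(e^{(j)},v))$ and takes the label belonging to the pair $\{i,j\}$. Each non-isolated right vertex does the same with $e^{(i)}$ and $W_j$. Isolated vertices and vertices with empty lists take arbitrary labels.

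Test this labeling on a random edge, regarded as $e_{ij}$. By (5) and (1), the endpoints pick $\sigma_i$ and $\sigma_j$ with probability at least $\tau^2(\tau^2/2)^2>\gamma$. In that case the edge is satisfied, because $\sigma$ is consistent with $e$. This contradicts the assumed value and proves (4). □

## 4 Hardness for Width-Two Horn Constraints

### 4.1 A Reduction via Conditional Concentration

We are given a formula $\varphi$, an integer $f\ge2$, and $\varepsilon\in(0,1/2]$ with $1/\varepsilon$ an integer. Set
$$\alpha=\varepsilon/100,\qquad m=2/\alpha,\qquad s=\alpha^{16},\qquad\Lambda=\lceil\log f\rceil .$$
Take $\tau,T,\gamma$ from Section 3, and use the Label Cover instance that Theorem 1 produces for this $\gamma$. Also set
$$b=T/s,\qquad\theta=8T\Lambda/\alpha^3 .$$

Choose integers $m_1,\dots,m_\ell\in[2,m]$ whose product $f'$ satisfies $(1-\alpha)f\le f'\le f$. If $f\le m$, one factor suffices. Otherwise let $k$ be least with $f/2^k\le m$, and use $\lfloor f/2^k\rfloor$ together with $k$ factors equal to two. Since $f/2^k>1/\alpha$, the product is large enough. Note that $\ell\le\Lambda$.

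A *point* consists of $\ell$ *groups* of $b$ *blocks* each. A block of group $r$ holds one seed and $m_r$ probes, indexed by $\mathbb Z_{m_r}$. Let $Z$ be the set of all points. We connect points by two kinds of moves:

- Replace a probe $u$ by $u'$ in a block with seed $e$. The length is $\min\{\|u-u'\|_e,\,2T\}$.
- Replace the seed $e$ of a block by $e'$. The length is $2m\,h(e,e')$.

Let $\operatorname{dist}$ be the shortest-path distance, which may vanish between distinct points. Two points that differ in only one block are at distance at most $4mT$.

The product $\prod_r\mathbb Z_{m_r}$ acts on $Z$: its $r$-th factor cyclically shifts the probes in all blocks of group $r$ simultaneously. Every orbit has at most $f'$ points, and these points have the same seeds.

The set cover instance has the orbits as its elements. For each $z\in Z$ it has a singleton $Y_z$ containing the orbit of $z$. It also has $J=f/\alpha$ empty sets for each $z$, called the *tolls* of $z$. Whenever $\operatorname{dist}(z,z')\le\theta$, the set $Y_z$ implies every toll of $z'$. All weights are one, and the frequency is at most $f$.

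A solution therefore chooses a set $X\subseteq Z$ meeting every orbit, and must pay for all tolls of
$$X^\theta=\{z:\operatorname{dist}(z,X)\le\theta\}.$$

**Lemma 3.** *If $\varphi$ is satisfiable, then some $X$ meeting every orbit has $|X^\theta|/|Z|\le\exp(26\alpha\Lambda)/f'$.*

*Proof.* Fix a labeling that satisfies every edge, and let $a(q)$ be its answer to question $q$. The answers $a(q_j(e))$ are consistent with $e$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$. In a block with seed $e$, give probe $u$ the score
$$\sum_{j=1}^T\operatorname{clip}\langle u_j,y_{a(q_j(e))}\rangle .$$
Let $\Psi_{r,c}$ be the total score of the probes with index $c$ in group $r$. Define
$$\Delta_r=\max_c(\Psi_{r,c}-\Psi_{r,0})\ge0,\qquad\Delta=\sum_r\Delta_r,\qquad X=\{z:\Delta(z)=0\}.$$
A shift brings a maximizing index to zero in each group, so $X$ meets every orbit.

Replacing a probe changes one score by at most $\min\{\|u-u'\|_e,2T\}$. Replacing a seed changes at most $m$ scores, each by at most $2h(e,e')$. So no move changes $\Delta$ by more than its length, and $X^\theta\subseteq\{\Delta\le\theta\}$.

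Now fix all seeds and choose the probes at random. As $\Gamma$ is symmetric, every inner product above has the law of $\xi=D^{-1/2}\sum_{i=1}^D\xi_i$, with the $\xi_i$ independent and uniform on $\Gamma$. We have $1/4\le\mathbb E\xi^2\le1/3$ and $\mathbb E\xi^4\le1/3+1/D\le1/2$. Since $\operatorname{clip}(\xi)^2\ge\xi^2-\xi^4/4$, the centred variable $\operatorname{clip}(\xi)$ has variance at least $1/8$.

The $\Psi_{r,c}$ are i.i.d., and each is a sum of $bT=T^2/\alpha^{16}$ copies of this variable. Put $L=T/\alpha^6$. By Berry–Esseen, $\Psi_{r,0}$ lies in any given closed interval of length $L$ with probability at most
$$\frac{3\,(L/\sqrt{2\pi}+2)}{\sqrt{bT}}\le\frac{8L}{\sqrt{bT}}=8\alpha^2 .$$
If $\Delta_r\le L$, then either $\Psi_{r,0}$ is the unique maximum of its group, or it lies at most $L$ below the maximum of the other sums. Hence $\Pr[\Delta_r\le L]\le1/m_r+8\alpha^2$. With $\mu=\alpha^4/T$, we get
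$$\mathbb E\exp(-\mu\Delta_r)\le\frac1{m_r}+8\alpha^2+\exp(-1/\alpha^2)\le\frac{1+18\alpha}{m_r}.$$
The groups are independent and $\mu\theta=8\alpha\Lambda$. Markov's inequality now gives
$$\Pr[\Delta\le\theta]\le\exp(8\alpha\Lambda)\,\frac{(1+18\alpha)^\ell}{f'}\le\frac{\exp(26\alpha\Lambda)}{f'}.\qquad\square$$

Lemma 2 controls fluctuations over probes only, and only on average over the seed. To turn it into concentration, we normalize an exponential weight separately for each choice of seeds. The normalizing factor changes little when one seed changes, so the average over that seed remains usable.

**Lemma 4.** *If $\varphi$ is unsatisfiable, then every $X$ meeting every orbit has $|X^\theta|/|Z|\ge1-\alpha$.*

*Proof.* Write a point as $(\mathbf e,\mathbf u)$, listing all its seeds and all its probes. Let $F=\operatorname{dist}(\cdot,X)$. For $0<\lambda\le\lambda_0=1/(8mT)$, define
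$$\Xi_\lambda(\mathbf e)=\mathbb E_{\mathbf u}\exp(-\lambda F),\qquad p=\frac{\exp(-\lambda F)}{\Xi_\lambda(\mathbf e)},\qquad A(\lambda)=\mathbb E_{\mathbf e}\ln\Xi_\lambda(\mathbf e).$$
Changing one block changes $F$ by at most $4mT$. It therefore changes the numerator and the denominator of $p$ by factors of at most $\exp(1/2)$ each, and changes $p$ by a factor of at most $3$.

Select one probe $u$, and let $e$ be the seed of its block. Freeze everything else. Then $F/m$ is a tame function of $(e,u)$, so Lemma 2 gives
$$\mathbb E_e\operatorname{Var}_uF\le m^2sT .$$
Let $p^*$ be the maximum of $p$ over $(e,u)$, so that $p\ge p^*/3$ throughout. For fixed $e$, the mean value theorem gives $|p(u)-p(u')|\le\lambda p^*|F(u)-F(u')|$. Thus
$$\operatorname{Ent}_up\le\frac{\operatorname{Var}_up}{\mathbb E_up}\le3\lambda^2p^*\operatorname{Var}_uF .$$
Averaging over $e$ gives
$$\mathbb E_e\operatorname{Ent}_up\le3\lambda^2p^*m^2sT\le9\lambda^2m^2sT\;\mathbb E_{e,u}\,p .$$

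Now average over the frozen data, using $\mathbb Ep=1$, and sum over the at most $\ell bm$ probes. Subadditivity of entropy, applied for each $\mathbf e$, and $bs=T$ give
$$\lambda A'(\lambda)-A(\lambda)=\mathbb E_{\mathbf e}\operatorname{Ent}_{\mathbf u}p\le9\lambda^2\ell m^3T^2 .$$
Equivalently, $(A(\lambda)/\lambda)'\le9\ell m^3T^2$. As $\lambda\to0$ we have $A(\lambda)/\lambda\to-\mathbb EF$. Integrating,
$$\mathbb EF\le-A(\lambda_0)/\lambda_0+9\lambda_0\ell m^3T^2 .$$

For every $\mathbf e$, the points with seeds $\mathbf e$ form a union of orbits. At least a $1/f$ fraction of them lie in $X$, where $F=0$. So $A(\lambda_0)\ge-\ln f$, and
$$\mathbb EF\le8mT\ln f+\tfrac98\ell m^2T\le2m^2T\Lambda=\alpha\theta .$$
Markov's inequality gives $\Pr[F>\theta]\le\alpha$. □

**Theorem 2.** *There is an absolute constant $C\ge1$ with the following property. Given $\varphi$, an integer $f\ge2$, and $\varepsilon\in(0,1/2]$ with $1/\varepsilon$ an integer, one can deterministically construct a number $B$ and an instance of frequency at most $f$ such that:*

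(i) *if $\varphi$ is satisfiable, then $\mathrm{OPT}<B/f^{1-\varepsilon}$,*

(ii) *if $\varphi$ is unsatisfiable, then $\mathrm{OPT}\ge B$.*

*The running time and the instance size are at most $|\varphi|^{\varepsilon^{-C}\log f}$. All weights are one, every set has at most one element, and the implication graph has no directed path of length two.*

*Proof.* Put $B=(1-\alpha)J|Z|$. Lemma 4 gives (ii). For (i), let $p_0=\exp(26\alpha\Lambda)/f'$. Since $Jp_0\ge1/\alpha$, Lemma 3 gives
$$\mathrm{OPT}\le|Z|+Jp_0|Z|\le(1+\alpha)Jp_0|Z| .$$
Using $1\le\Lambda\le3\ln f$,
$$\frac B{\mathrm{OPT}}\ge\frac{(1-\alpha)^2}{1+\alpha}\,f\exp(-26\alpha\Lambda)\ge f\exp(-31\alpha\Lambda)\ge f^{1-93\alpha}>f^{1-\varepsilon}.$$

The parameters $m,T,b,D,|\Sigma|$ are all at most $\varepsilon^{-O(1)}$, and
$$|Z|\le\big(|E|^{T^2}(2TD)^{TDm}\big)^{b\ell}.$$
All move lengths are rational, because $D$ is a perfect square. After Theorem 1 is applied, the vectors $y_a$, the move lengths, the distances and the instance can be computed in time polynomial in $|Z|$, $J$, $2^D$ and $|\Sigma|^{T^2}$. This gives the stated bound for a large enough $C$. □

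### 4.2 Consequences for Approximation

**Theorem 3.** *Let $f=f(N)\ge2$ be an integer function computable in time polynomial in $N$. Consider deterministic polynomial-time algorithms for unit-weight instances of size $N$ and frequency at most $f(N)$. The bounds on $f$ below are required for all large $N$.*

(i) *There is an absolute constant $c>0$ such that, if $f\le2^{(\log N)^c}$, no algorithm has ratio $(1-(\log N)^{-c})f$ unless $\mathsf{NP}\subseteq\mathsf{QP}$.*

(ii) *For fixed $\varepsilon,\eta\in(0,1)$, if $f\le2^{(\log N)^{1-\eta}}$, no algorithm has ratio $f^{1-\varepsilon}$ unless $\mathsf{NP}\subseteq\mathsf{QP}$.*

(iii) *For each fixed $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, if $f\le N^{c_\varepsilon/\log\log N}$, no algorithm has ratio $f^{1-\varepsilon}$ unless ETH fails.*

*Proof.* Given a sufficiently long $\varphi$, we choose $N$ so that
$$\varepsilon^{-C}\log f(N)\,\log|\varphi|\le\log N. \tag{6}$$
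Apply Theorem 2 with $f=f(N)$, and pad the instance to size $N$ with unconstrained empty sets. An $f^{1-\varepsilon}$-approximation returns a solution of weight below $B$ exactly when $\varphi$ is satisfiable. So it decides $\varphi$ in time $N^{O(1)}$.

For (i), take $c=1/(10C)$, $\log N=\lceil\log|\varphi|\rceil^2$ and $1/\varepsilon=\lceil(\log N)^{2c}\rceil$. Then
$$\varepsilon^{-C}\log f\le2^C(\log N)^{3/10}\le\sqrt{\log N},$$
which gives (6). Moreover $f^{-\varepsilon}\ge1-\varepsilon\ln f\ge1-(\log N)^{-c}$, so the ratio in (i) is at most $f^{1-\varepsilon}$.

For (ii) and (iii), decrease $\varepsilon$ and $\eta$ so that their reciprocals are integers at least two. In (ii), take $\log N=\lceil\varepsilon^{-C}\log|\varphi|\rceil^{1/\eta}$. Then (6) holds and $N$ is quasi-polynomial in $|\varphi|$.

In (iii), take $c_\varepsilon=\varepsilon^C/2$ and $\log N=\lceil\sqrt{|\varphi|}\rceil$. Then $\log|\varphi|\le2\log\log N$, so (6) holds. This decides 3-SAT in time $2^{O(\sqrt{|\varphi|})}$, which contradicts ETH by the sparsification lemma [12]. □

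## 5 Polynomial Frequency via Repeated Min-Cuts

We now show that Theorem 3(iii) cannot be extended to a fixed polynomial frequency for all $\varepsilon$. Fix $\delta\in(0,1]$, and let $f\ge n^\delta$ be an upper bound on the frequency. Put
$$t=\lfloor2/\delta\rfloor+2,\qquad K=\lfloor f^{2^{-t-1}}\rfloor .$$
We may assume $K\ge2$. Otherwise $f$ is bounded by a constant, and the algorithm of [20] suffices.

An *option* for an element $x$ is a pair $o=(x,Y)$ with $x\in Y$. Let $R(o)$ be the smallest closure containing $Y$. The algorithm *buys* sets, and calls $x$ *covered* once all of $R(o)$ has been bought for some option $o$ of $x$. When every element is covered, the union of these closures is a feasible solution that costs no more than the sets bought.

First buy all sets of weight zero. If they do not cover everything, then $\mathrm{OPT}>0$. We assume for now that we know a number $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

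The algorithm runs in phases. Suppose a phase starts with $n'$ uncovered elements, and let $\Omega$ be the set of their options, so $|\Omega|\le fn'$. Define
$$\rho=\frac{16fB}{Kn'},\qquad\beta_i=\frac{K^{1-2^i}}2,\qquad a_0=1,\qquad d_i=\frac{2a_i}{\beta_i},\qquad a_{i+1}=\frac{d_i}{2f}.$$
Then $\beta_0=1/2$ and $\beta_{i+1}=2\beta_i^2/K$. For $0\le i\le t$ we have $\beta_i\ge K^{-2^t}\ge f^{-1/2}$, and hence
$$a_i\le f^{-i/2},\qquad d_i\le2\sqrt f\le f. \tag{7}$$

A phase maintains a matrix $P_i$ indexed by $\Omega\times\Omega$. Each row is shipped as a flow to the unbought sets. If this is impossible, a min-cut identifies a cheap purchase. Otherwise the flow is used to spread the row over more options. Below, a star or a set in an argument denotes summation over that argument.

> **Algorithm Phase.**
>
> Let $P_0$ be the identity matrix. For each stage $i=0,\dots,t-1$:
>
> 1. Set $\phi:=0$. For each row $r\in\Omega$ in turn:
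>    - (a) Call an option *active* if its element is uncovered and the entries $P_i(r,o)$ over all options $o$ of that element sum to at most $d_i$.
>    - (b) Try to ship $P_i(r,o)$ units from every active $o$ to the unbought sets in $R(o)$, with each set $Y$ receiving at most $d_iw(Y)/\rho$.
>    - (c) If this is impossible, a min-cut gives a set $Q$ of active options with $P_i(r,Q)>d_iw_Q/\rho$, where $w_Q$ is the weight of the unbought sets in $\bigcup_{o\in Q}R(o)$. Buy these sets and return to (a).
>    - (d) Otherwise record the shipment as $\phi(r,o,Y)$. Buy every $Y$ with $\phi(*,*,Y)\ge fw(Y)/\rho$.
> 2. With $c(Y)=2fw(Y)/\rho$, set
> $$P_{i+1}(r,o):=\sum_{Y:\,w(Y)>0}\frac{\phi(r,*,Y)\,\phi(*,o,Y)}{c(Y)}.$$

**Lemma 5.** *In every phase, the following hold:*

(i) *the entries of $P_i$ lie in $[0,a_i]$, and its row and column sums are at most one,*

(ii) *the sets bought have total weight at most $16(t+1)fB/K$.*

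*Proof.* Item (i) holds for $P_0$. Assume it for $P_i$. Then $\phi(r,*,*)\le1$ and $\phi(*,o,*)\le1$. A set receives nothing after it is bought, so by (7),
$$\phi(*,*,Y)\le(f+d_i)w(Y)/\rho\le c(Y).$$
This bounds the row and column sums of $P_{i+1}$ by one. Also $\phi(r,*,Y)/c(Y)\le d_i/(2f)=a_{i+1}$, which bounds its entries.

For (ii), suppose the options in a set $Q$ from step (c) belong to $k$ distinct elements. Since they are active, $P_i(r,Q)\le kd_i$, and so $w_Q<k\rho$. All $k$ elements become covered. Step (c) thus spends at most $\rho n'$ over the whole phase.

In one stage at most $|\Omega|\le fn'$ units are shipped, so step (d) spends at most $\rho n'$ per stage. The total is at most $(t+1)\rho n'=16(t+1)fB/K$. □

**Lemma 6.** *After a phase, at most $n'/2$ elements are uncovered.*

*Proof.* Suppose more remain. Let $\mathcal C^*$ be an optimal solution. For each element still uncovered at the end, choose one option whose set is in $\mathcal C^*$. Call the resulting set of options $O$, so that $n'/2<|O|\le n'$. We prove by induction that
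$$P_i(O,O)\ge\beta_in'. \tag{8}$$
This holds for $i=0$.

In stage $i$, fix a row $r\in O$. Its sum is at most one, so at most $1/d_i$ elements exceed the threshold in step (a). Each such element has at most one option in $O$, with entry at most $a_i$. All other options in $O$ stay active, because their elements are never covered. So the row ships all but $a_i/d_i=\beta_i/2$ of its mass on $O$. Summing over $r\in O$ gives
$$\phi(O,O,*)\ge\beta_in'/2 .$$

All of this flow goes to $\mathcal C^*$, since $\mathcal C^*$ is a closure. Furthermore $\sum_{Y\in\mathcal C^*}c(Y)\le2fB/\rho=Kn'/8$. By Cauchy–Schwarz,
$$P_{i+1}(O,O)\ge\sum_{Y\in\mathcal C^*:\,w(Y)>0}\frac{\phi(O,O,Y)^2}{c(Y)}\ge\frac{(\beta_in'/2)^2}{Kn'/8}=\beta_{i+1}n' .$$
This proves (8).

On the other hand, Lemma 5(i) gives $P_t(O,O)\le a_t(n')^2$. Together with (7), (8) and $\beta_t\ge f^{-1/2}$, this yields $f^{(t-1)/2}\le n'$. But $t-1>2/\delta$, so $f^{(t-1)/2}>f^{1/\delta}\ge n$, a contradiction. □

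**Theorem 4.** *Fix $\delta\in(0,1]$ and let $\kappa=2^{-2/\delta-4}$. On instances of frequency at most $f$, where $f\ge n^\delta$, weighted set cover with width-two definite Horn constraints has a deterministic polynomial-time $O(f^{1-\kappa})$-approximation. The implicit constant depends only on $\delta$.*

*Proof.* By Lemma 6, all elements are covered after $\lfloor\log n\rfloor+1$ phases. By Lemma 5(ii) and $\log n\le(\log f)/\delta$, the weight bought is
$$O\big(f^{1-2^{-t-1}}\log f\big)\cdot\mathrm{OPT}=O\big(f^{1-2^{-t-2}}\big)\cdot\mathrm{OPT}.$$
Since $t+2\le2/\delta+4$, this is the claimed ratio.

To find $B$, start from the least positive weight and double it until it reaches the total weight. Run at most $\lfloor\log n\rfloor+1$ phases for each value, and return the cheapest feasible result.

Each failure in step (c) covers a new element, so there are polynomially many flow computations. Within a stage, all supplies and capacities have a common denominator, and the flows can be chosen with that denominator. Each stage increases bit lengths at most polynomially. A phase has a constant number of stages and restarts from the identity matrix, so the running time is polynomial. □
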